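# Solvability of variational problems on nonconvex sets and persistence of solutions under the second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract** For variational problems stated in terms of the tangent cone, the second-order condition is known to yield an error bound for the Karush-Kuhn-Tucker system and fast convergence of a stabilized Newton method, without any constraint qualification. We ask whether it also makes the solution survive uniformly small continuous perturbations of the mapping, as it does in optimization. For semialgebraic feasible sets in the plane, it does. In higher dimensions it need not, and we give exact criteria in two cases. For finite unions of polyhedra, survival depends only on the shape of the cone of critical tangent directions. For semialgebraic Lipschitz sets, at a zero of the mapping, it is equivalent to Clarke regularity near the solution.

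The same arguments give an extension and two converses of the Hartman-Stampacchia theorem. The problem is solvable for every continuous mapping on every nonempty compact planar set with connected complement. A nonplanar finite union of polytopes that no finite set disconnects has this property only if it is convex. In dimension at least three, a compact connected semialgebraic Lipschitz set has it if and only if the set is Clarke regular and has nonzero Euler characteristic.

**Keywords** Variational problem · second-order condition · degenerate constraints · Hartman-Stampacchia theorem · Clarke regularity · stability

**Mathematics Subject Classification (2020)** 90C31 · 90C33 · 49J53

## 1 Introduction

Let $D\subset\mathbb R^n$ be closed, let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $T(x;D)$ be the (Bouligand) tangent cone to $D$ at $x$. This paper concerns the variational problem

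$$\text{Find } x\in D \quad\text{such that}\quad \langle F(x),d\rangle\ge 0\quad\forall\, d\in T(x;D). \tag{1}$$

For convex $D$ this is the usual variational inequality. For $F=f'$ it is the primal stationarity condition for minimizing $f$ over $D$.

Suppose that $D=\{x\mid g(x)\le0\}$, with $F$ of class $C^1$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$, and put $\Psi(x,\mu)=F(x)+g'(x)^\top\mu$. We say that the *second-order condition* (SOC) holds at $\bar x$ if, for some $\bar\mu$,

$$\Psi(\bar x,\bar\mu)=0,\qquad 0\le\bar\mu\perp g(\bar x)\le0,\qquad \langle\Psi'_x(\bar x,\bar\mu)u,u\rangle>0\quad\forall\,u\in\mathcal C\setminus\{0\}. \tag{2}$$

Here $\mathcal C$ consists of the vectors $u$ such that $\langle F(\bar x),u\rangle=0$ and $\langle g_i'(\bar x),u\rangle\le0$ for all active $i$.

Fernández and Solodov [13] proved that (2), with no constraint qualification, carries much of the local theory of optimization over to (1). Solutions of the Karush-Kuhn-Tucker (KKT) system are upper Lipschitz under perturbations, the natural residual gives an error bound, and a stabilized Newton method converges superlinearly. For later developments see [17, 19, 14].

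An upper Lipschitz estimate locates the solutions of perturbed problems, but it does not say that there are any. In optimization this causes no concern. Condition (2) gives quadratic growth, so any objective with a nearby gradient has a local minimizer near $\bar x$, however irregular $D$ may be. For (1) there is nothing to minimize. We therefore ask: *when does a solution satisfying SOC survive small perturbations of $F$?*

**Definition 1** Let $\bar x$ solve (1), and let $B_r$ be the closed ball of radius $r$ about $\bar x$.

- The solution is *Lipschitz stable* if there are $r,\ell,\delta_0>0$ with the following property. Whenever $\tilde F$ is continuous and $\delta=\max_{B_r}\|\tilde F-F\|\le\delta_0$, problem (1) for $\tilde F$ has a solution in $B_r$, and every such solution satisfies $\|x-\bar x\|\le\ell\delta$.
- The solution is *removable* if there are $r>0$ and continuous mappings $\tilde F$, arbitrarily close to $F$ in the uniform norm, for which (1) has no solution in $B_r$.

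A nonempty compact set $D$ is an *HS set* if (1) has a solution for every continuous $F$.

The name refers to Hartman and Stampacchia [15], who proved that compact convex sets are HS sets. Our results on HS sets are the following.

- Every nonempty compact subset of the plane with connected complement is an HS set (Theorem 2).
- A finite union of polytopes that is not contained in a plane, and is not disconnected by any finite set, is an HS set if and only if it is convex (Theorem 4).
- For $n\ge3$, a compact connected semialgebraic Lipschitz set is an HS set if and only if it is Clarke regular and has nonzero Euler characteristic (Theorem 5).

Thus an L-shaped polygon is an HS set, while the prism over it is not.

For a solution satisfying SOC on a semialgebraic set, we prove the following.

- It is Lipschitz stable if $n=2$, or if $D$ is Lipschitz and Clarke regular near $\bar x$. If $n\ge3$, $D$ is Lipschitz at $\bar x$ and $F(\bar x)=0$, then regularity near $\bar x$ is also necessary (Theorem 6).
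- If $D$ is a finite union of polyhedra, the solution is either Lipschitz stable or removable. An explicit condition on the cone $T(\bar x;D)\cap F(\bar x)^\perp$ decides which (Theorem 7).

Example 1 shows that even the Abadie constraint qualification at every feasible point does not prevent removability. In that example the stabilized method of [13] converges quadratically, while the Newton method that keeps the constraints exactly is undefined at every point other than the solution.

Existence of solutions to perturbed variational problems is usually obtained under convexity or constraint qualifications; see [21], [12, Chapter 5] and [18]. On nonconvex compact sets, the closest results are those of Clarke, Ledyaev and Stern [7], Ben-El-Mechaiekh and Kryszewski [1], and Cornet and Czarnecki [8, 9]. These works use Clarke's cones or related ones, which give a weaker notion of solution than (1). They apply to (1) when $D$ is regular. Individual counterexamples for finer notions of solution are known in that literature, and nonexistence is also familiar for nonconvex games, where (1) is used in [20]. To our knowledge, it had not been shown that regularity is necessary within a whole class of sets, or that it can be dropped altogether in the plane.

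Section 2 collects the known facts that we use, and Section 3 treats the plane. Section 4 contains the main construction. It pushes all solutions along arcs towards irregular points of $D$, where they disappear in the limit. Section 5 derives the converses of the Hartman-Stampacchia theorem, and Section 6 proves the stability results.

Our notation is as follows. The polar of a cone $K$ is $K^\circ$, and $N(x;D)=T(x;D)^\circ$, so that (1) reads $-F(x)\in N(x;D)$. The limiting normal cone $N_L(\cdot;D)$ is the mapping whose graph is the closure of the graph of $N(\cdot;D)$. Clarke's normal cone $N_C(x;D)$ is the closed convex hull of $N_L(x;D)$. We omit $D$ when it is clear. The set $D$ is *regular* at $x$ if $N(x)=N_L(x)$, and then $N(x)=N_C(x)$. It is *Lipschitz* at $x$ if $x$ is an interior point, or if near $x$ it is the epigraph of a Lipschitz function in suitable orthogonal coordinates. A *polyhedral set* is a finite union of closed convex polyhedra. Manifolds are $C^2$ submanifolds of $\mathbb R^n$. For a manifold $S$ and a vector field $v$, we write $v_S(x)$ for the orthogonal projection of $v(x)$ onto the tangent space $T_xS$.

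## 2 Preliminaries

We need the following result of [8]; see also [1, 9].

**Theorem 1** *Let $D$ be nonempty, compact, connected and Lipschitz at every point. The inclusion $-F(x)\in N_C(x;D)$ has a solution for every continuous $F$ if and only if the Euler characteristic $\chi(D)$ is nonzero.*

A closed set is Lipschitz at $x$ if and only if $N_C(x)$ contains no line [22, Exercise 9.42]. We also use the Tietze-Nakajima theorem [24]: a closed, connected, locally convex subset of $\mathbb R^n$ is convex.

From semialgebraic geometry [3] we use curve selection, piecewise smoothness and monotonicity, semialgebraic selections, and the following facts.

- If $A\ne\emptyset$ is semialgebraic, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.
- A semialgebraic $C^1$ function on a semialgebraic manifold has finitely many critical values.
- The intersection of a closed semialgebraic set with a small closed ball about one of its points is contractible.
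- A closed semialgebraic set has a finite semialgebraic Whitney stratification.

For such a stratification, Whitney's condition (a) gives

$$N_L(x)\subset (T_xS)^\perp\quad\text{for every stratum } S\text{ and every } x\in S. \tag{3}$$

From differential topology [16] we use Sard's theorem, tubular neighborhoods, and homogeneity. Homogeneity means that on a connected manifold of dimension at least two, any finite set can be carried onto any other of the same size by a diffeomorphism that is the identity outside a compact set.

## 3 Solvability in the plane

The next proof finds a cycle by the compactness argument used for acyclic relations in [2]. The absence of cycles in the plane is analogous to the two-commodity theorem on revealed preference [23].

**Theorem 2** *Every nonempty compact set $D\subset\mathbb R^2$ with connected complement is an HS set. In particular, this holds for contractible compact sets.*

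*Proof* Suppose that (1) has no solution, and put $v=-F$. Then $v$ has no zero on $D$. By Borsuk's theorem, a continuous zero-free complex function on a compact planar set with connected complement has a continuous logarithm; see [5, Chapter IV]. Extending the logarithm by Tietze's theorem, we may assume that $v=\|v\|(\cos\theta,\sin\theta)\ne0$ on all of $\mathbb R^2$, with $\theta$ continuous.

Call an oriented segment $[x,y]$ *rising* if $\langle v(p),y-x\rangle>0$ for all $p\in[x,y]$. For each $x\in D$ there is $d\in T(x;D)$ with $\langle v(x),d\rangle>0$. Hence there is $y\in D$ such that $[x,y]$ is rising. For fixed $y$, this is an open condition on $x$. By compactness, there is a finite set $Y\subset D$ such that every point of $D$ starts a rising segment ending in $Y$. Following such segments within $Y$, we obtain a closed path made of rising segments.

Subdivide these segments at all crossings and endpoints. The result is a finite plane graph, each edge of which is rising in exactly one direction. The closed path contains a directed cycle of this graph, and this cycle is a simple polygon with rising edges.

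Let $\alpha_j$ be the direction angle of the $j$-th edge, chosen so that $|\theta-\alpha_j|<\pi/2$ along that edge. At the common vertex of consecutive edges we get $|\alpha_{j+1}-\alpha_j|<\pi$, with indices taken cyclically. Thus $\alpha_{j+1}-\alpha_j$ is the signed exterior angle at that vertex. These differences add up to zero. But the exterior angles of a simple polygon add up to $\pm2\pi$, a contradiction. □

Only the component of $F$ parallel to the affine hull of $D$ enters (1). Theorem 2 therefore applies to subsets of any two-dimensional plane in $\mathbb R^n$.

## 4 Removal of solutions

In this section $D$ is closed and semialgebraic, and $O\subset\mathbb R^n$ is open and semialgebraic. We work with $v=-F$, so $x$ is a solution if $v(x)\in N(x)$. All fields are continuous. Define

$$Z(v)=\{x\in D\cap O\mid v(x)\in N_L(x)\}.$$

This set is closed in $O$ and contains all solutions in $O$.

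Let $M$ be the set of points near which $D$ is a manifold without boundary, of any dimension. It is semialgebraic, and it is open and dense in $D$. The finitely many connected components of $M\cap O$ are called *sheets*.

The *rim* of a sheet $U$ consists of the points $x\in O$ near which $D$ is a manifold with boundary, such that $x$ lies on the boundary and the nearby interior points lie in $U$. At a rim point, $\nu(x)$ denotes the outward unit vector that is tangent to this manifold and orthogonal to its boundary. The set $D$ is regular on sheets and rims. On a sheet, $N(x)$ is the normal space. On a rim, $N(x)$ is the sum of the normal space and the ray $\mathbb R_+\nu(x)$.

**Definition 2** A point $z\in D\cap O$ is an *outlet* of the sheet $U$ if there are a vector $w\notin N(z)$ and a continuous semialgebraic path $x(t)$, $t\in(0,1]$, tending to $z$ as $t\to0$, such that one of the following holds:

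(a) $\dim U\ge2$, the path lies in $U$, and the projection of $w$ onto $T_{x(t)}U$ tends to zero;

(b) $\dim U\ge3$, the path lies in the rim of $U$, and $\nu(x(t))\to w$.

In both cases $w\in N_L(z)\setminus N(z)$. Hence an outlet belongs to no sheet and to no rim.

We first move all solutions into the sheets.

**Lemma 1** *There are closed semialgebraic sets $\emptyset=X_{-1}\subset X_0\subset\dots\subset X_n=D\setminus M$ such that each $S_j=X_j\setminus X_{j-1}$ is empty or a $j$-dimensional manifold, and carries a continuous unit field $d$ with*

$$d(x)\in T(x;D),\qquad d(x)\perp T_xS_j.$$

*Proof* Suppose that $X_j$ has been constructed, with $\dim X_j\le j$. Let $S$ be the set of points near which $X_j$ is a $j$-dimensional manifold. For $x\in S$, let $\rho(x)$ be the largest $r\in[0,1]$ such that $D$ contains no point $x+y$ with $y\perp T_xS$ and $0<\|y\|<r$.

The function $\rho$ is semialgebraic. It is therefore continuous on an open semialgebraic set $S'\subset S$ with $\dim(X_j\setminus S')<j$. If $\rho(x)>0$ at some $x\in S'$, the tubular neighborhood theorem shows that $D=S$ near $x$, contrary to $x\notin M$. Hence $\rho=0$ on $S'$, and at each point of $S'$ the cone $T(x;D)$ contains a unit vector normal to $S$.

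A semialgebraic selection $d$ of such vectors is continuous on an open semialgebraic set $S_j\subset S'$ with $\dim(X_j\setminus S_j)<j$. Put $X_{j-1}=X_j\setminus S_j$. □

**Lemma 2** *Let $O'\subset O$ be open, and let $Z(v)\cap O'$ be compact. Then $v$ can be changed on a compact subset of $O'$ so that $Z(v)\cap O'$ becomes a finite subset of $M$.*

*Proof* Let $\mathcal S$ consist of the manifolds $S_j$ and the components of $M$. We begin with a general position statement.

(G) *If $Z(v)\cap O'$ is compact and $V\subset O'$ is a neighborhood of it, then an arbitrarily small change of $v$, compactly supported in $V$, makes $Z(v)\cap O'$ a finite subset of $V$. Moreover, each point of this subset is a solution, and is an isolated zero of $v_S$ on the manifold $S\in\mathcal S$ containing it.*

The normal bundle $\Omega_S$ of each $S\in\mathcal S$ is a semialgebraic $C^1$ manifold of dimension $n$, and these bundles cover $\operatorname{gph}N$. Hence the set

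$$E=(\operatorname{gph}N_L\setminus\operatorname{gph}N)\cup\bigcup_{S\in\mathcal S}(\operatorname{cl}\Omega_S\setminus\Omega_S)$$

has dimension less than $n$. Let $v_1$ be a smooth approximation of $v$, and put $\Theta(x,w)=w-v_1(x)$. Almost every $p\in\mathbb R^n$ lies outside $\Theta(E)$ and is a regular value of $\Theta$ on each $\Omega_S$. For such $p$, the graph of $v_1+p$ misses $E$ and meets each $\Omega_S$ in a closed discrete set.

Take an open set $V_1\supset Z(v)\cap O'$ with compact closure in $V$. Take a cutoff function $\lambda$ that equals one on $V_1$ and has compact support in $V$. Replace $v$ by $v+\lambda(v_1+p-v)$. Since $\operatorname{gph}N_L$ is closed, a small enough change creates no points of $Z(v)$ outside $V_1$. This proves (G).

Now suppose that $Z(v)\cap O'$ is compact and misses $X_{j-1}$, as is the case for $j=0$. Apply (G) with $V$ disjoint from $X_{j-1}$. Around the finitely many points $x_0\in Z(v)\cap O'\cap S_j$, choose disjoint closed balls $B\subset O'\setminus X_{j-1}$ such that $x_0$ is the only zero of $v_{S_j}$ in its ball.

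Extend $d$ continuously from the compact set $S_j\cap B$ to $B$. Add to $v$ a multiple of $d$, supported in the interior of $B$, so that $\langle v(x_0),d(x_0)\rangle>0$. This does not change $v_{S_j}$. Consequently, at every $x\in S_j\cap B$,

$$v_{S_j}(x)\ne0\quad\text{or}\quad\langle v(x),d(x)\rangle>0. \tag{4}$$

Property (4) excludes solutions on $S_j\cap B$, and by compactness it persists under small changes of $v$.

The set $Z(v)\cap O'$ is still compact, and it meets $X_j$ only in the interiors of the balls. Apply (G) again, with a neighborhood $V$ that meets $X_j$ only in these interiors. All points of $Z(v)\cap O'$ are now solutions, so by (4) none lies in $X_j$. Induction up to $j=n$ completes the proof. □

The next step adapts the classical device of pushing the zeros of a vector field off a manifold along an arc. It rests on the following observation.

Let $Y$ be a closed contractible subset of a manifold, possibly with boundary, and suppose that $Y$ retracts onto its frontier $\operatorname{fr}Y$ in that manifold. Let $a$ be a tangent field with no zero on $\operatorname{fr}Y$. Using an orthonormal frame over $Y$ and the retraction, we can extend $a/\|a\|$ from $\operatorname{fr}Y$ to a unit tangent field $e$ on $Y$. Then

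$$\tilde a=\big(\|a\|+\operatorname{dist}(\cdot,\operatorname{fr}Y)\big)\,e \tag{5}$$

has no zero on $Y$ and agrees with $a$ on $\operatorname{fr}Y$.

**Lemma 3** *Let $S$ be a connected manifold without boundary, of dimension $k\ge2$, and let $a$ be a tangent field with finitely many zeros. Suppose that $a\to0$ along a continuous semialgebraic path in $S$ tending to a point $z\notin S$. Then there are a tangent field $\tilde a$ without zeros and a set $Y\subset S$ such that $Y\cup\{z\}$ is compact, $\tilde a=a$ outside $Y$, and $\tilde a(x)-a(x)\to0$ as $x\to z$ in $Y$.*

*Proof* A tail of the path is an embedded $C^2$ arc that is closed in $S$. By homogeneity, we can alter a compact part of this arc so that all zeros of $a$ become interior points of it.

Take a closed tubular neighborhood $Y$ of the arc, homeomorphic to $\mathbb B^{k-1}\times[0,\infty)$, where $\mathbb B^{k-1}$ is the closed unit ball. Let its cross-sections shrink so quickly that, uniformly on them, $x\to z$ and $a(x)\to0$ towards the infinite end.

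The frontier of $Y$ corresponds to the boundary of the half-cylinder. It is homeomorphic to $\mathbb R^{k-1}$, so it is a retract of $Y$ by Tietze's theorem. It contains no zero of $a$, and it accumulates at $z$. Formula (5) gives the required field. □

**Theorem 3** *Suppose that each sheet $U$ has an outlet $z_U$, and that these outlets are distinct. Let $v$ be a continuous field, not identically zero on $O$, for which $Z(v)$ is compact. Then there is a continuous field $\tilde v$, equal to $v$ outside a compact subset of $O$, such that*

$$\tilde v(x)\notin N(x)\quad\forall\,x\in D\cap O,\qquad \sup_O\|\tilde v\|\le\sup_O\|v\|.$$

*If $D$ is polyhedral and $v$ is of class $C^p$, $1\le p\le\infty$, then $\tilde v$ can be chosen of class $C^p$.*

*Proof* We change $v$ in several steps, keeping its name. Changes made on $D$ are extended to $\mathbb R^n$, with compact support in $O$, by Tietze's theorem.

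*Step 1: the field near the outlets.* Let $z=z_U$, and let $w$ be as in Definition 2. Fix a Whitney stratification of $D$. Choose $c\in\mathbb R$ that is not a critical value of

$$q(x)=-\langle w,x-z\rangle/\|x-z\|^2$$

on any stratum, with $z$ deleted. Put

$$\psi(x)=\langle w,x-z\rangle+c\|x-z\|^2=(c-q(x))\|x-z\|^2.$$

The function $\psi$ has finitely many critical values on the strata. Thus any critical point $x\ne z$ close enough to $z$ has $\psi(x)=0$. Then $q(x)=c$ and $x$ is critical for $q$, which we have excluded. By (3), $\psi'(x)\notin N_L(x)$ for all $x\in D\setminus\{z\}$ near $z$.

Using a cutoff function, make $v=\psi'$ near $z$, and do this for each outlet $z_U$. Then $v(z)=w\notin N(z)$, and $Z(v)\cap O'$ is compact, where $O'$ is $O$ with the chosen outlets deleted. By Lemma 2, we may assume that $Z(v)\cap O'$ is a finite subset of the sheets.

We now clear the sheets one at a time. The change made for $U$ will vanish on $D$ outside $U$ and its rim. It therefore affects neither the other sheets and rims nor the values of $v$ at the outlets.

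*Step 2: outlets of type* (a). The field $a=v_U$ has finitely many zeros. It tends to zero along the path, because $v(z)=w$. Take $\tilde a$ from Lemma 3 and add $\tilde a-a$ to $v$ on $U$. The new field is continuous on $D$, and $Z(v)\cap U=\emptyset$.

*Step 3: outlets of type* (b). Let $\Gamma$ be the component of the rim that contains the path, and let $W=U\cup\Gamma$. This is a manifold with boundary, open in $D$, of dimension $k\ge3$. On $\Gamma$ write $v_W=a+b\nu$, where $a=v_\Gamma$. The set $Z(v)\cap W$ consists of the zeros of $v_W$ in $U$ and of the points of $\Gamma$ at which $a=0$ and $b\ge0$. At present there are none of the second kind.

(i) In a boundary chart, take a cylinder $Y_0\cong\mathbb B^{k-1}\times[0,1]$ whose top face lies in $\Gamma$ and whose other points lie in $U$. By homogeneity of $U$, we may assume that all zeros of $v_W$ are interior to $Y_0$. The frontier of $Y_0$ in $W$ consists of the bottom and the side. It is a closed disc, hence a retract of $Y_0$. Change $v_W$ on $Y_0$ by (5). Now $v_W$ has no zero in $W$, and

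$$Z(v)\cap W=\{x\in\Gamma\mid a(x)=0,\ b(x)>0\}$$

is compact.

(ii) Along the path, $a\to0$ and $b\to1$. Shorten the path so that $b>0$ on it. Choose a connected open set $\Gamma_0$, with compact closure in $\Gamma$, that contains $Z(v)\cap W$ and the initial point $x(1)$ of the path.

By Sard's theorem, as in (G), an arbitrarily small change of $v$ with compact support in $W$ leaves $a$ with finitely many zeros in $\Gamma_0$. If the change is small enough, then $v_W$ still has no zero, $Z(v)\cap W\subset\Gamma_0$, and $b>0$ on the path.

Since $\dim\Gamma\ge2$, we can join each point of $Z(v)\cap W$ to $x(1)$ by an arc in $\Gamma_0$ that avoids the points where $a=0$ and $b<0$. Extend $\nu$ to a continuous tangent field on $W$. The arcs lie in the open set

$$\{x\in W\mid \nu(x)\ne0,\ v_W(x)\notin\mathbb R_-\nu(x)\}.$$

Add $\lambda\nu$ to $v$, where $\lambda\ge0$ has compact support in this open set and is large enough to make $b>0$ on the arcs. This creates no zero of $v_W$, and it changes neither $a$ nor $Z(v)$. The finite set $Z(v)\cap W$ and the path now lie in a single component $S$ of $\{x\in\Gamma\mid b(x)>0\}$.

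(iii) Apply Lemma 3 to $S$ and $a$, obtaining $\tilde a$ and $Y$. The set $V=\{x\in W\mid\langle v(x),\nu(x)\rangle>0\}$ is open in $D$ and contains $Y$. On the closed set $\Gamma\cup(D\setminus V)$, consider the function equal to $\tilde a-a$ on $Y$ and to zero elsewhere. It is continuous, including at $z$.

Extend this function to $D$ with compact support in $O$, and at each point of $V$ remove its component along $\nu$. The result is continuous, because the extension vanishes outside $V$. Add it to $v$.

In $V$ we still have $\langle v,\nu\rangle>0$, so $v_W$ has no zero there. On $S$, the component tangent to $\Gamma$ is now $\tilde a\ne0$. At the remaining points of $W$, nothing has changed. Hence $Z(v)\cap W=\emptyset$.

After Steps 2 and 3, $Z(v)$ contains only the chosen outlets, and these are not solutions.

*Step 4: smoothness and size.* Suppose that $D$ is polyhedral and the original field is $C^p$. Over $O'$, the graph of $v$ misses the closed set $\operatorname{gph}N_L$. We can therefore smooth $v$ on $O'$, with an error tending to zero at the outlets, without creating solutions. We make it $C^\infty$ in a punctured neighborhood of each outlet and $C^p$ elsewhere.

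The cone $N(x)$ takes finitely many values, each a convex polyhedral cone. Hence, for all small $y$ and all $\lambda\in(0,1]$, the vector $w+y$ belongs to one of these cones if and only if $w+\lambda y$ does. Near an outlet $z$, replace $v$ by $w+\lambda(x)(v-w)$. Here $\lambda$ is smooth with values in $(0,1]$ away from $z$, and equals one outside a small ball. No solution is created. If $\lambda$ decays fast enough at $z$, the new field is smooth there. Such a $\lambda$ is obtained from a partition of unity on shrinking annuli, with sufficiently small coefficients.

Finally, for any $D$, multiply the field by a smooth function with values in $(0,1]$. Take it very small on the compact set where changes were made, and equal to one outside a larger compact subset of $O$. Since each $N(x)$ is a cone, this gives the norm bound without creating solutions. □

## 5 Converses of the Hartman-Stampacchia theorem

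A polyhedral set coincides with $x+T(x;D)$ near each of its points $x$. Its sheets are therefore open subsets of affine subspaces. We call $x$ a *nonconvex point* if $D$ is not locally convex at $x$. A point of $O$ in the closures of two different sheets is nonconvex, because near any other point $M$ is the relative interior of a convex set.

**Lemma 4** *Let $D$ be polyhedral and let $U$ be a sheet. If $\dim U\ge3$, every nonconvex point in $O\cap\operatorname{cl}U$ is an outlet of $U$. If $\dim U=2$, all but finitely many of these points are outlets of $U$.*

*Proof* Let $z\in O\cap\operatorname{cl}U$ not be an outlet of $U$, and translate so that $z=0$. Let $A$ be the affine hull of $U$. Take an open ball $\Omega\subset O$ about the origin in which $D$ coincides with $T(0;D)$. For $y\in U\cap\Omega$, the segment $(0,y]$ lies in $U$.

If $T(0;D)\not\subset A$, some $w\in A^\perp$ is not in $N(0)$, and such a segment makes the origin an outlet of type (a). Hence $D=D\cap A$ near the origin. This settles the case $\dim U=2$, since the planar polyhedral set $D\cap A$ has only finitely many nonconvex points.

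Let $k=\dim U\ge3$. Subdivide $A$ into finitely many simplicial cones so that $T(0;D)$ is a union of some of them. Let $\Sigma$ be the union of the cones of dimension at most $k-2$.

Any frontier point $y$ of $U$ in $A$ that lies in $\Omega\setminus\Sigma$ belongs to a $(k-1)$-dimensional cone having $D$ on exactly one side. Thus $(0,y]$ lies in the rim of $U$, and $\nu$ is constant along it. Since the origin is not an outlet of type (b), we have $\nu\in N(0)$.

Let $P$ be the intersection of $A$ with the finitely many half-spaces $\{\langle\nu,\cdot\rangle\le0\}$ obtained in this way. Then $T(0;D)\subset P$. The set $(\operatorname{ri}P\cap\Omega)\setminus\Sigma$ is connected, meets $U$, and contains no frontier point of $U$. It is therefore contained in $U$. Taking closures, $D=P$ near the origin, so $D$ is locally convex there. □

**Theorem 4** *Let $D$ be a compact polyhedral set that is not contained in a two-dimensional plane, and suppose that $D\setminus I$ is connected for every finite set $I$. Then $D$ is an HS set if and only if it is convex. If it is not convex, then (1) has no solution for some $F$ of class $C^\infty$.*

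*Proof* Convex sets are HS sets by [15]. Suppose that $D$ is not convex, and take $O=\mathbb R^n$.

If there is only one sheet, its dimension is at least three. By the Tietze-Nakajima theorem, $D$ has a nonconvex point, and by Lemma 4 this point is an outlet.

If there are several sheets, let $I_U$ be the set of points of $\operatorname{cl}U$ that lie in the closure of another sheet. Since $D\setminus I_U$ is disconnected, $I_U$ is infinite. As $I_U\subset\operatorname{cl}U\setminus U$, it follows that $\dim U\ge2$. By Lemma 4, every sheet has infinitely many outlets, so distinct ones can be chosen.

In either case, apply Theorem 3 to a nonzero constant field. □

Neither hypothesis on $D$ can be dropped. The first is needed because of Theorem 2. For the second, consider two cubes that meet only at a vertex $z$. If the problem on either cube has a solution other than $z$, this point solves the problem on the union. Otherwise $z$ does. So this union is an HS set. By Theorem 4, two cubes that meet exactly along an edge do not form an HS set.

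For Lipschitz sets, every irregular point is an outlet.

**Lemma 5** *Let $n\ge3$, and let the closed semialgebraic set $D$ be Lipschitz at every point of $D\cap O$. Suppose that $U=O\cap\operatorname{int}D$ is connected. Then $U$ is the only sheet, and every point $z\in D\cap O$ at which $D$ is not regular is an outlet of $U$.*

*Proof* Within $O$, the set $D$ is the closure of its interior. Hence $M\cap O=U$.

Near $z$, write $D$ as the epigraph of a Lipschitz semialgebraic function $h$. This function is $C^2$ on an open semialgebraic set whose complement has measure zero, and the graph over that set lies in the rim of $U$. By [6, Theorem 2.5.1], the generalized gradient of $h$ is the convex hull of the limits of gradients taken over that set. Consequently, $N_C(z)$ is the convex cone generated by the corresponding limits of $\nu(x)$ as $x\to z$.

If all these limits belonged to the convex cone $N(z)$, then $D$ would be regular at $z$. So one of them, $w$, does not. Curve selection, applied to the pairs $(x,\nu(x))$, gives the path required in Definition 2(b). □

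**Theorem 5** *Let $n\ge3$, and let $D\subset\mathbb R^n$ be nonempty, compact, connected, semialgebraic and Lipschitz at every point. Then $D$ is an HS set if and only if it is regular at every point and $\chi(D)\ne0$.*

*Proof* If $D$ is regular, then $N=N_C$ and the assertion is Theorem 1. Suppose that it is not regular. Since $D$ is a connected topological manifold with boundary, its interior is connected. Lemma 5 with $O=\mathbb R^n$ provides an outlet for the only sheet. Theorem 3, applied to a nonzero constant field, then gives a mapping for which (1) has no solution. □

## 6 An error bound without multipliers and stability results

From now on, $F$ is $C^1$, $D=\{x\mid g(x)\le0\}$ with $g$ of class $C^2$, and SOC (2) holds at $\bar x$. We assume that the set $D$ is semialgebraic; the functions $F$ and $g$ need not be. Write $u=x-\bar x$ and

$$\varphi(x)=\langle F(\bar x),u\rangle+\tfrac12\langle F'(\bar x)u,u\rangle.$$

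Condition (2) is the standard second-order sufficient condition for minimizing $\varphi$ over $D$. Hence [4], there is $\gamma>0$ such that

$$\varphi(x)\ge\gamma\|u\|^2\quad\text{for all } x\in D\text{ near }\bar x. \tag{6}$$

This is the only consequence of SOC that we use.

The error bound in [13] requires a dual estimate close to $\bar\mu$. The next result involves no multipliers. It extends to nongradient mappings the implication from quadratic growth to strong subregularity proved by Drusvyatskiy and Ioffe [11], and its proof follows their use of curves.

**Proposition 1** *There are $r,c>0$ such that, for each $x\in D$ with $0<\|u\|\le r$, some unit vector $d$ satisfies*

$$-d\in T(x;D),\qquad d\perp N_L(x),\qquad\langle d,u\rangle>0,\qquad\langle F(x),d\rangle\ge c\|u\|. \tag{7}$$

*In particular, $c\|x-\bar x\|\le\operatorname{dist}(-F(x),N_C(x))$ on $D\cap B_r$. If $D\cap B_\rho$ is an HS set for some $\rho\in(0,r]$, then $\bar x$ is Lipschitz stable.*

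*Proof* The linearization of $F$ at $\bar x$ is $\varphi'(x)+Ju$, where $J$ is the skew-symmetric part of $F'(\bar x)$. It suffices to prove (7) for this linearization with $c=\gamma$, since the remainder is $o(\|u\|)$.

The set of points at which no such $d$ exists is semialgebraic. Suppose that it accumulates at $\bar x$. Then it contains a semialgebraic $C^1$ curve $x(s)$, defined for small $s>0$, with $\|u(s)\|=s$. By monotonicity and l'Hôpital's rule, $u'(s)$ and $u(s)/s$ converge to the same unit vector. Hence $\langle Ju(s),u'(s)\rangle=o(s)$. In the same way, (6) gives

$$\lim_{s\to0}\frac{(\varphi\circ x)'(s)}{s}=\lim_{s\to0}\frac{2\varphi(x(s))}{s^2}\ge2\gamma,$$

where the limits may be infinite.

For small $s$ the curve lies in a single Whitney stratum, so $u'(s)\perp N_L(x(s))$ by (3). Moreover, $-u'(s)\in T(x(s);D)$ and $\langle u'(s),u(s)\rangle=s$. Thus $d=u'(s)/\|u'(s)\|$ has all the required properties for small $s$, a contradiction. This proves (7). The error bound follows because $d\perp N_C(x)$.

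Let $\|\tilde F-F\|\le\delta<c\rho$ on $B_\rho$, and let $x\ne\bar x$ solve the problem for $\tilde F$ on $D\cap B_\rho$. By the first and third relations in (7), $-d\in T(x;D\cap B_\rho)$. Therefore

$$0\le\langle\tilde F(x),-d\rangle\le\delta-c\|u\|.$$

So every solution on $D\cap B_\rho$ satisfies $\|u\|\le\delta/c<\rho$, and hence solves the problem on $D$. Conversely, every solution on $D$ that lies in $B_\rho$ solves the restricted problem. The last assertion follows. □

**Theorem 6** *Let $D$ be semialgebraic, and let SOC hold at $\bar x$.*

*(a) If $n=2$, then $\bar x$ is Lipschitz stable.*

*(b) If $D$ is Lipschitz at $\bar x$ and regular at all points of a neighborhood of $\bar x$, then $\bar x$ is Lipschitz stable.*

*(c) If $n\ge3$, $D$ is Lipschitz at $\bar x$, $F(\bar x)=0$, and every neighborhood of $\bar x$ contains a point at which $D$ is not regular, then $\bar x$ is removable.*

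*Proof* For small $\rho$, the set $D_\rho=D\cap B_\rho$ is contractible. Thus (a) follows from Theorem 2 and Proposition 1.

For (b), let $x\in D$ with $\|u\|=\rho$. By (7), $u$ is not in the linear span of $N_L(x;D)$. By the intersection rule [22, Theorem 6.42], $D_\rho$ is regular at $x$, with normal cone $N(x;D)+\mathbb R_+u$. This cone contains no line, because $N(x;D)$ contains none and $u$ is outside its span. So $D_\rho$ is regular and Lipschitz at all its points, and $\chi(D_\rho)=1$. Apply Theorem 1 and Proposition 1.

For (c), take $r$ from Proposition 1. In the coordinates in which $D$ is an epigraph, choose an arbitrarily small open cylinder $O\subset B_r$ about $\bar x$ whose top and bottom do not meet the graph. Then $O\cap\operatorname{int}D$ is connected, and it has an outlet by Lemma 5. By Proposition 1, $Z(-F)=\{\bar x\}$.

Theorem 3 now gives a mapping $\tilde F$, equal to $F$ outside $O$, with no solution in $O$ and with $\|\tilde F-F\|\le2\sup_O\|F\|$. By Proposition 1 there is no solution in $B_r\setminus O$ either. Since $F(\bar x)=0$, the bound tends to zero as $O$ shrinks. □

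For polyhedral sets the answer is complete, whatever the value of $F(\bar x)$. Define the polyhedral cone

$$K=\{d\in T(\bar x;D)\mid\langle F(\bar x),d\rangle=0\},$$

which need not be convex. Its *branches* are the closures of the connected components of $K\setminus\{0\}$. Call a branch *simple* if it is convex or is contained in a two-dimensional subspace. Let $K_0$ be the union of the simple branches and the origin.

**Theorem 7** *Let $D$ be polyhedral, and let SOC hold at $\bar x$. If*

$$K\subset\operatorname{conv}K_0, \tag{8}$$

*then $\bar x$ is Lipschitz stable. Otherwise $\bar x$ is removable, and the mappings $\tilde F$ in Definition 1 can be chosen of class $C^1$.*

*Proof* Let $\bar x=0$ and $\bar w=-F(0)$. Near the origin, $D$ is a union of convex polyhedral cones $P_i$, and $\bar w\in P_i^\circ$ for each $i$. By the reduction lemma [10, Lemma 2E.4], for small $x$ and $y$,

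$$x\in P_i,\ \ \bar w+y\in N(x;P_i)\iff x\in P_i\cap\bar w^\perp,\ \ y\in N(x;P_i\cap\bar w^\perp).$$

The cone $N$ for a finite union is the intersection of the cones $N$ for the pieces containing the point. Hence, for small $r$ and $\tilde F$ close to $F$, a point $x\in B_r$ solves the perturbed problem if and only if

$$x\in K,\qquad v(x)\in N(x;K),\qquad\text{where } v=F(0)-\tilde F. \tag{9}$$

Put $v_0=F(0)-F$. By (6), after decreasing $r$ we have

$$\langle v_0(x),x\rangle\le-\gamma\|x\|^2\quad\forall\,x\in K\cap B_r. \tag{10}$$

*Suppose that* (8) *holds*, and let $\|v-v_0\|\le\delta<\gamma r$ on $B_r$. Let $Q$ be either $K$ or a branch. At any $x\in Q\cap B_r$, the direction $-x$ is tangent to $Q\cap B_r$. By (10), every solution of the problem for $v$ on $Q\cap B_r$ therefore satisfies $\|x\|\le\delta/\gamma<r$. It remains to prove existence.

If $v(0)\in K^\circ$, the origin solves (9). Otherwise, by (8), $v(0)\notin Q^\circ$ for some simple branch $Q$. The set $Q\cap B_r$ is convex, or is planar and star-shaped. It is an HS set by [15] or by Theorem 2. The resulting solution $x$ is not the origin, and $\|x\|<r$. Since $K=Q$ near $x$, this point solves (9).

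*Suppose that* (8) *fails.* The cone $\operatorname{conv}K_0$ is closed, so there is a unit vector $w\in K_0^\circ\setminus K^\circ$. Fix a small $\rho<r$. Take a smooth function $\lambda$ with values in $[0,1]$, supported in the interior of $B_\rho$, with $\lambda(0)=1$. Put

$$v_1=v_0+\rho\lambda w,\qquad O=(\operatorname{int}B_\rho)\setminus K_0.$$

The origin does not solve (9) for $v_1$. Since $K$ is a cone, every vector in $N_L(x;K)$ is orthogonal to $x$. By (10), it follows that $v_1(x)\notin N_L(x;K)$ for all nonzero $x\in K\cap B_r$ that lie in $K_0$ or outside the support of $\lambda$.

The same holds for all small nonzero $x\in K$. Indeed, suppose that $v_1(x^k)\in N_L(x^k;K)$, with $0\ne x^k\to0$. The closed cones $N_L(x;K)$ take finitely many values, so we may assume that $N_L(x^k;K)$ does not depend on $k$. This cone then contains $w$. Hence $\langle w,x^k\rangle=0$ and

$$0=\langle v_1(x^k),x^k\rangle=\langle v_0(x^k),x^k\rangle,$$

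contrary to (10). Thus the set $Z(v_1)$, formed for $K$ and $O$, is compact.

We next show that every sheet $U$ of $K$ in $O$ has infinitely many outlets. The sheet lies in a branch $Q$ that is not simple.

If $Q$ contains another sheet, then by connectedness of $Q\cap O$ the closure of $U$ meets the closure of another sheet at a point of $O$. By scaling, they meet along a segment. Hence $\dim U\ge2$, and Lemma 4 applies.

Otherwise $Q$ is the closure of the cone generated by $U$, and $\dim U\ge3$. By Lemma 4 and scaling, it suffices to find a nonzero nonconvex point of $Q$. Suppose that there is none, and fix $x\in Q\setminus\{0\}$. The set $Q\setminus\mathbb Rx$ is connected, because deleting a line does not disconnect a connected open set in dimension at least three. Its subset

$$Y=\{y\in Q\setminus\mathbb Rx\mid[x,y]\subset Q\}$$

is nonempty and relatively closed.

It is also relatively open. Given $y\in Y$, take a compact convex neighborhood $\Omega$ of $[x,y]$ that misses the origin. The component of $Q\cap\Omega$ containing $[x,y]$ is convex by the Tietze-Nakajima theorem, and it contains all points of $Q$ near $y$.

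Hence $Y=Q\setminus\mathbb Rx$. Taking closures, $[x,y]\subset Q$ for all $y\in Q$. Since $x$ was arbitrary, $Q$ is convex, a contradiction.

We can therefore choose distinct outlets and apply Theorem 3 to $K$, $O$ and $v_1$. The resulting $C^1$ field $\tilde v$ has no solution of (9) in $B_r$, and it equals $v_0$ outside $B_\rho$. Moreover, $\sup\|\tilde v-v_0\|\to0$ as $\rho\to0$. Take $\tilde F=F(0)-\tilde v$. □

Condition (8) involves neither $F'(\bar x)$ nor the functions that describe $D$. It takes a simple form for complementarity constraints.

**Corollary 1** *Let $L=\{(s,t)\in\mathbb R^2\mid0\le s\perp t\ge0\}$, let $D=\mathbb R^p\times L^q$, and let SOC hold at $\bar x$. Then $\bar x$ is removable if and only if both of the following hold:*

- *for some factor $L$, both components of $\bar x$ and both components of $F(\bar x)$ vanish;*
- *the cone $K$ spans a space of dimension at least three.*

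*In all other cases, $\bar x$ is Lipschitz stable.*

*Proof* The cone $K$ is a product of lines, rays, points and copies of $L$, with one copy of $L$ for each factor of the stated kind. If there is no such copy, $K$ is convex. If $K$ is planar, all its branches are simple. In both cases (8) holds.

Otherwise $K=L\times K'$ with $K'\ne\{0\}$. Then $K\setminus\{0\}$ is connected, and $K$ is neither convex nor planar. Hence $K_0=\{0\}$, and (8) fails. □

We conclude with an explicit example. Rotating fields on singular surfaces are a familiar source of counterexamples in the theory of equilibria. This one is arranged to satisfy SOC and the Abadie constraint qualification.

*Example 1* Let $D\subset\mathbb R^3$ be given by the constraints

$$\pm(x_1^2+x_2^2-x_3^4)\le0,\qquad -x_3\le0,\qquad\pm x_1-2x_3^2\le0,\qquad\pm x_2-2x_3^2\le0.$$

Away from the origin, $D$ is a smooth surface and only the first two constraints are active. At the origin, the tangent cone and the linearized cone both equal $\mathbb R_+e^3$, where $e^3=(0,0,1)$. Thus the Abadie constraint qualification holds at every feasible point. The set is also regular everywhere, since the limits of its surface normals at the origin are orthogonal to $e^3$. It is not Lipschitz.

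Put $Jx=(-x_2,x_1,0)$ and $F(x)=x+Jx+\|x\|^2e^3$. Then SOC holds at $\bar x=0$ with $\bar\mu=0$. By [13, Theorem 5], the stabilized Newton method converges quadratically from all nearby starting points with nonnegative dual part.

Consider any mapping of the form

$$\tilde F(y)=y+Jy+\beta(y)e^3,\qquad\beta(0)<0.$$

At $y\in D\setminus\{0\}$, the direction $-Jy$ is tangent to $D$, and $\langle\tilde F(y),-Jy\rangle=-\|Jy\|^2<0$. At the origin, $\langle\tilde F(0),e^3\rangle<0$. So (1) has no solution for $\tilde F$.

This applies to $F-\varepsilon e^3$ for every $\varepsilon>0$, so $\bar x$ is removable. It also applies to the linearization of $F$ at any point $x\ne0$, for which $\beta(y)=2\langle x,y\rangle-\|x\|^2$. The Josephy-Newton method, which linearizes $F$ and keeps $D$, is therefore undefined at every point other than the solution.

Two limits of these results should be noted. First, we do not classify all semialgebraic sets: Theorem 3 applies to any of them, but it gives only a sufficient condition for nonexistence. Second, the perturbations in Theorems 6(c) and 7 are small in the uniform norm, and those in Theorem 6(c) are only claimed to be continuous. Perturbations that are small in the $C^1$ norm lead to a different question, which we leave open.
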